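# A SINGLE NEURON WITH RANDOM WEIGHTS NEEDS EXPONENTIALLY LARGE M-OF-N RULE SETS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

This paper studies how large a set of if-then rules must be to reproduce one linear threshold neuron exactly, when each rule is a conjunction of majority (M-of-N) conditions. Consider a neuron with $n$ Boolean inputs, independent uniformly random weights, and any threshold for which it fires on between 1% and 99% of the inputs. Two bounds hold with probability tending to 1. First, if the weights have $D$ bits, where $D$ lies between a large constant and a small power of $n$, the smallest rule set has size $n^{\Theta(D)}$. Second, if the weights are real, every rule set has size $2^{n^{\Omega(1)}}$, even when its conditions may have polynomially bounded integer weights. The second bound also holds for an explicit neuron, and both lower bounds extend to decision lists and decision trees. The main tool is a theorem on systems of inequalities with polynomially bounded weights: outside a very small set of Boolean points, the nearly tight inequalities at a feasible point are approximately spanned by a few of them.

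***Keywords*** neural networks · rule extraction · majority functions · threshold circuits · lower bounds

## 1 Introduction

A trained neural network is easier to examine when its behavior can be written as a short collection of logical rules. Decompositional methods obtain such rules one neuron at a time. Their success therefore depends on whether a single neuron has a concise description in the chosen format.

The formats that have been used include the following:

- Disjunctive normal form: each rule is a conjunction of literals (Tsukimoto, 2000).
- M-of-N rules: a condition states that at least a given number of some literals are true (Towell and Shavlik, 1993).
- Decision trees with M-of-N tests (Craven and Shavlik, 1996).
- Combinations of nested canalyzing functions and majority functions (Liu et al., 2020).

The starting point of this paper is the last of these works. Its algorithm branches on variables until the remaining function is a nested canalyzing function or a majority function. The output is concise for special weights and may be exponentially large otherwise. It can always be expanded, at polynomial cost, into a disjunction of conjunctions of majority conditions. We call such an expression a *rule set*, and ask whether a better algorithm could always find a small one.

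Earlier results leave room for either answer. On the one hand, every neuron is a polynomial-size majority of majorities (Goldmann et al., 1992), so large weights can be removed in a closely related format. On the other hand, Chen et al. (2017) proved exponential lower bounds for simulating a neuron by majority circuits of constant depth, but only when negations are forbidden.

There are also lower bounds for decision lists and trees with threshold tests (Uchizawa and Takimoto, 2015; Chattopadhyay et al., 2020). They apply to functions of large sign rank or without large monochromatic rectangles, and a neuron has neither property. Rule sets are depth-three circuits of a kind studied by Hansen and Podolskii (2015). We know of no published superpolynomial lower bound for a single neuron in this model.

We prove the following for neurons with uniformly random weights that fire on between 1% and 99% of the inputs. The statements hold with high probability, and $c>0$ is a small constant.

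First, for $D$-bit weights with $D$ between a large constant and $n^c$, the smallest exact rule set with majority conditions has size $n^{\Theta(D)}$ (Theorem 14). Thus expanding the weights into binary digits is optimal, up to a constant factor in the exponent.

Second, for real weights the size is $2^{n^{\Omega(1)}}$, even if the conditions have polynomially bounded integer weights (Theorem 15). The same holds for an explicit neuron (Corollary 17). In particular, weights matter exponentially in linear decision lists, which answers a question of Chattopadhyay et al. (2020).

Third, suppose that the weights are real and that the rules may miss a fraction $\varepsilon$ of the inputs but may never fire wrongly. For $2^{-n^c}\le\varepsilon\le n^{-4}$, the optimal size with majority conditions is $n^{\Theta(\log(1/\varepsilon))}$ (Theorem 16).

The proof shows that, near a typical accepted input, a rule depends on only a few linear forms with small weights. These forms cannot determine the weighted sum of a random neuron. Hence a rule that accepts many inputs on the decision boundary also accepts an input on the wrong side.

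The closest earlier results on the first step are the bounds of Kane (2014) and O'Donnell et al. (2019) on the boundary of an intersection of halfspaces. They concern events of probability about $n^{-1/2}$, whereas we need exponentially small probabilities. We obtain these by adapting the random sampling arguments of Clarkson and Shor (1989) and Gärtner and Welzl (2001) to faces of the cube. The last step follows the idea of the satisfiability coding lemma (Paturi et al., 1999).

## 2 Preliminaries

### 2.1 Neurons and Rule Sets

Inputs are uniformly distributed, $\log$ has base 2, and $\|\cdot\|$ is the Euclidean norm.

**Definition 1.** *The neuron with weights $w\in\mathbb R^n$ and threshold $\theta$ outputs 1 on $x\in\{0,1\}^n$ iff $w\cdot x\ge\theta$. It is* balanced *if $0.01\le \Pr(w\cdot x\ge\theta)\le0.99$.* Random $D$-bit weights *are independent and uniform in $\{0,\dots,2^D-1\}$.* Random real weights *are independent and uniform in $[0,1]$.*

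**Definition 2.** *A $W$-condition is an inequality $v\cdot x\le t$ with integer coefficients $|v_p|\le W$ and integer $t$. Its* slack *at $x$ is $t-v\cdot x$. A* rule *is a conjunction of conditions, and a* rule set *is a disjunction of rules. The* size *of a rule set is the total number of conditions in its rules. It is* sound *for a neuron if it accepts only inputs with output 1, and* exact *if it accepts precisely those inputs.*

The nonconstant 1-conditions are exactly the majority functions $Maj_k$ of literals of distinct variables. Complementing variables preserves $W$-conditions. So nothing is lost by taking nonnegative weights, and our bounds also apply to rules for the output 0.

The negation of a $W$-condition is a $W$-condition. Therefore a decision list or tree with $S$ leaves, whose tests are $W$-conditions, gives a rule set of size at most $S^2$.

**Proposition 3.** *Let $W\ge1$ be an integer and $q=\lceil D/\log(W+1)\rceil$. Every neuron with $D$-bit weights has an exact rule set of $W$-conditions of size at most $2q(nW+1)^q$.*

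*Proof.* Write $w=\sum_{a<q}(W+1)^a v_a$ with $v_a\in\{0,\dots,W\}^n$. The $q$ sums $v_a\cdot x$ determine the output. For each tuple of values with output 1, use a rule that fixes these values by $2q$ conditions. □

For example, the output of $5x_1+3x_2+6x_3\ge8$ is determined by $x_1+x_2$, $x_2+x_3$ and $x_1+x_3$.

### 2.2 Resampling

**Definition 4.** *Let $Z$ be a function on $\{0,1\}^B$. A $Z$-pair $(\xi^0,\xi^1)$ consists of a uniform string $\xi^0$ and a uniform string $\xi^1$ with the same value of $Z$. Its* move *is $z=\xi^1-\xi^0$.*

The distribution of a pair is unchanged when its members are exchanged. We use this fact through the following *cube construction*.

Take disjoint blocks of variables and draw an independent pair for each block. Draw the remaining variables uniformly. For a Boolean vector $y$, let $x(y)$ be the input in which block $j$ has value $\xi_j^{y_j}$. If $y$ is uniform, so is $x(y)$. Once everything except $y$ is fixed, a condition $v\cdot x\le t$ is a linear inequality in $y$. The coefficient of $y_j$ is the inner product of the move $z_j$ with the part of $v$ in block $j$.

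Entropy $H$ and mutual information $MI$ are measured in nats. The next lemma is a form of the entropic proof of Chang's inequality (Impagliazzo et al., 2014).

**Lemma 5.** *Let $\xi$ be uniform and $Z=Z(\xi)$. The number of eigenvalues of $E[zz^T]$ below $1/4$ is at most $4\sum_p MI(\xi_p;Z)\le4H(Z)$.*

*Proof.* Put $\mu=E[2\xi-\mathbf 1\mid Z]$. Then $E[zz^T]=(\mathrm{Id}-E[\mu\mu^T])/2$, so the number in question is at most $2E\|\mu\|^2$. Pinsker's inequality gives $E\mu_p^2\le2MI(\xi_p;Z)$. Since the bits are independent, $\sum_pMI(\xi_p;Z)\le MI(\xi;Z)$. □

## 3 Nearly Tight Conditions of a Rule

This section concerns an arbitrary system of linear inequalities. We write $\sigma_i(x)$ for the slack of inequality $i$, and call $x$ *feasible* if all slacks are nonnegative.

### 3.1 Minima on Faces of the Cube

A face of $[0,1]^N$ is obtained by fixing some coordinates to 0 or 1 and leaving the others free. Let $\varphi$ be the maximum of $s$ affine functions $a_i\cdot t+a_{i0}$, called its *pieces*. A piece is *active* at $t$ if it attains the maximum there. We call $\varphi$ *generic* if all its coefficients are algebraically independent over $\mathbb Q$. A face is *critical* if the minimum of $\varphi$ on it is attained in its relative interior.

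**Lemma 6.** *Let $\varphi$ be generic.*

*(a) For a set $S$ of coordinates and a set $J$ of $|S|+1$ pieces, exactly one affine combination $g(S,J)$ of the gradients $a_i$, $i\in J$, vanishes on $S$. Its other coordinates are nonzero.*

*(b) The minimizer of $\varphi$ on each face is unique. At the minimizer $t$ of a critical face with free set $S$, the set $J$ of active pieces has size $|S|+1$.*

*(c) In the situation of (b), call $j\notin S$* improving *if $(1-2t_j)g_j(S,J)<0$. Then $t$ is the minimizer on a larger face iff none of the additional free coordinates is improving.*

*Proof.* Let $r=|S|$. By genericity, the square matrices with rows $(1,a_i|_S)$, or with rows $a_i|_{S\cup\{j\}}$, for $i\in J$, are nonsingular. This proves (a).

Suppose that $r+2$ pieces agree at a point $t$ that is Boolean outside $S$. Then the matrix with rows $(1,\ a_i|_S,\ a_{i0}+\sum_{j\notin S}a_{ij}t_j)$ is singular, contrary to genericity. At an interior minimizer some convex combination of active gradients vanishes on $S$. Any $r$ of the vectors $a_i|_S$ are independent, so exactly $r+1$ pieces are active.

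These pieces and the face determine $t$. Every minimizer on any face is an interior minimizer on one of its subfaces. So the minimizers form a finite convex set, which proves (b).

Finally, $t$ is optimal on a larger face iff some convex combination of active gradients vanishes on $S$ and has the non-improving sign on the additional free coordinates. The only candidate is $g(S,J)$. □

The cube has $\binom Nr2^{N-r}$ faces of dimension $r$. For small $r$, few of them are critical, even when there are exponentially many pieces.

**Lemma 7.** *If $\varphi$ is generic, $N\ge3$, and $(r+1)\ln(Ns)\le\sqrt N/2$, then at most $9N^{3r/4}2^{N-r}$ faces of dimension $r$ are critical.*

*Proof.* For a critical face $F$, let $\Delta(F)$ be the number of its improving fixed coordinates minus the number of its other fixed coordinates.

The vector $g(S,J)$ does not depend on the values of the fixed coordinates. By Hoeffding's inequality and a union bound over $(S,J)$, the number of critical $r$-faces with $\Delta(F)>N^{3/4}$ is at most
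$$N^rs^{r+1}e^{-\sqrt N/2}\,2^{N-r}\le2^{N-r}.$$

To count the others, put $p=N^{-3/4}$ and choose a random face. Each coordinate is independently free with probability $p$, and otherwise fixed to a uniform bit. By Lemma 6, the minimizer on this face lies in the relative interior of $F$ iff the following hold:

- The free coordinates of $F$ are free.
- The improving coordinates of $F$ are fixed as in $F$.
- Each remaining coordinate is free or fixed as in $F$.

If there are $u$ improving and $u'$ remaining coordinates, the probability is
$$p^r2^{-(N-r)}(1-p)^u(1+p)^{u'}\ \ge\ p^r2^{-(N-r)}e^{-p\Delta(F)-p^2N}.$$
When $\Delta(F)\le N^{3/4}$, this is at least $e^{-2}p^r2^{-(N-r)}$. These events are disjoint, so there are at most $8p^{-r}2^{N-r}$ such faces. □

### 3.2 A Bound on the Rank

Put $\delta=10^{-4}$. For a set $I$ of inequalities, let $Q_I$ be their coefficient matrix, with every column that contains an entry outside $[-1,1]$ replaced by zero.

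**Lemma 8.** *Let $N$ be sufficiently large, let $m,R$ be integers with $1000\le m\le R\le N^\delta$, and let $N^{-\delta}\le\eta\le1$. Consider at most $2^{N^\delta}$ real linear inequalities. Call a feasible $y\in\{0,1\}^N$* degenerate *if some set $I$ of at most $R$ inequalities has both of the following properties:*

- *$\sigma_i(y)\le\eta/(10R)$ for all $i\in I$.*
- *$Q_I$ has $m$ singular values that are at least $\eta\sqrt N$.*

*Then at most a fraction $N^{-\delta m}$ of $\{0,1\}^N$ is degenerate.*

*Proof.* We show that many critical faces lie near a typical degenerate point, and then apply Lemma 7. Put $k=\lfloor m/50\rfloor$ and $q=N^{3\delta-1}$. Let $\varphi$ be a generic perturbation of $\max(0,\max_i(-\sigma_i))$, with error at most $\eta/(100R)$ on the cube. Let $\Gamma$ be the set of multiples of $1/\lceil N^{4\delta}\rceil$ in $[-1,1]$, so that $|\Gamma|\le N^{5\delta}$.

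*Step 1: objects attached to $I$.* Suppose that $Q=Q_I$ has the stated singular values. Let the rows of $U$ be its top $m$ right singular vectors. Write $U_j$ for column $j$ of $U$, and put $\omega_j=\|U_j\|^2$. Then
$$\|Qz\|\ge\eta\sqrt N\,\|Uz\|\ \text{ for all } z,\qquad \sum_j\omega_j=m,\qquad \omega_j\le\frac{R}{\eta^2N}\le q. \tag{1}$$
Round $\frac1{2R}\sum_{i\in I}Q_{ij}$ to a nearest $h_j\in\Gamma$, and put $\psi_I(t)=\varphi(t)-h\cdot t$. This function is generic because $h$ is rational.

Call $y$ *typical* if, for every such $I$ and every vector $g(S,J)$ of $\psi_I$ with $|S|\le k$,
$$\sum_{j:\,(1-2y_j)g_j<0}\omega_j\ \ge\ m/3 .$$
For uniform $y$, the sum has mean at least $0.49m$, and $\sum_j\omega_j^2\le qm$. Hoeffding's inequality bounds the failure probability by $e^{-1/q}$. There are at most $\exp(N^{3\delta})$ choices of $(I,S,J)$. So all but a fraction $e^{-\sqrt N}$ of the points are typical.

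*Step 2: a random face.* Let $y$ be typical and degenerate, with witness $I$. Draw $j_1,\dots,j_k$ independently with probabilities $\omega_j/m$. By (1), no column that was replaced by zero is drawn. Let $y+z$ minimize $\psi_I$ on the face through $y$ whose free coordinates are the drawn ones.

Before the perturbation, $\varphi$ vanishes at $y$. Its value at $y+z$ is at least $\frac1R\sum_{i\in I}\max(0,(Qz)_i)-\eta/(10R)$. Accounting for the rounding and the perturbation, we get
$$0\ge\psi_I(y+z)-\psi_I(y)\ge\frac{\|Qz\|_1}{2R}-\frac{\eta}{10R}-kN^{-4\delta}-\frac{\eta}{50R}.$$
Since $kN^{-4\delta}\le\eta/(10R)$, it follows that $\|Qz\|<\eta/2$. By (1),
$$\|Uz\|<1/(2\sqrt N). \tag{2}$$

Call position $a$ *isolated* if $\omega_{j_a}\ge1/N$ and the squared distance from $U_{j_a}$ to the span of the columns at the other positions is at least $\omega_{j_a}/2$. Isolated positions have distinct indices. By (2), they satisfy $|z_{j_a}|<1$.

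If $\Pi$ projects onto the span of the other columns, then $\sum_j\|\Pi U_j\|^2=\operatorname{rank}\Pi\le k$. Hence a given position fails to be isolated with probability at most $(2k+1)/m<0.05$.

Now consider the minimizer for the first $k-1$ draws. Since $y$ is typical, $j_k$ is a new and improving coordinate with probability at least $1/3-kq/m\ge0.3$. In that case $z_{j_k}\ne0$, by Lemma 6(b) and (c).

By symmetry, each position is isolated and has $z_{j_a}\ne0$ with probability at least $1/4$. Thus, with probability at least $1/8$, the point $y+z$ has at least $k/8$ fractional coordinates.

*Step 3: counting.* Call a face *eligible* if it is critical for $\varphi(t)-h\cdot t$ for some $h\in\Gamma^N$. Criticality depends only on the entries of $h$ at the free coordinates. Averaging Lemma 7 over $h$ shows that, for $r\le k$, at most $9|\Gamma|^rN^{3r/4}2^{N-r}$ faces of dimension $r$ are eligible.

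Let $S$ be the set of fractional coordinates of $y+z$, and let $S'=\{j:|z_j|=1\}$. The face with free set $S$ through the point $y\oplus S'$, obtained by flipping the bits in $S'$, is eligible. Any prescribed set of $u$ indices is contained in the drawn set with probability at most $q^u$. Step 2 therefore gives
$$\frac18\le\sum_{S,S'}q^{|S|+|S'|},$$
where the sum is over $k/8\le|S|\le k$ and $|S'|\le k$ such that this face is eligible.

Average the right side over all $y\in\{0,1\}^N$. The fraction of points that are typical and degenerate is at most
$$8\sum_{u\le k}(Nq)^u\sum_{r\ge k/8}9\bigl(q|\Gamma|N^{3/4}\bigr)^r\le288\,N^{(4\delta-1/32)k}\le288\,N^{-5\delta m}.$$
Adding $e^{-\sqrt N}$ completes the proof. □

### 3.3 Conditions with Polynomial Weights

Consider conditions with integer weight vectors $v_i\in\mathbb Z^M$. Define $\tau_i(I,\alpha)$ to be the least $\tau\ge0$ for which some $u\in\operatorname{span}\{v_a:a\in I\}$ satisfies $|v_{ij}-u_j|\le\tau$ for all but at most $\alpha M$ coordinates $j$. Put $\nu=10^{-5}$.

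The next lemma adds a few conditions to $I$. Afterwards, every one of these errors has either dropped by a power of $M$ or is much smaller than the slack.

**Lemma 9.** *Fix $A>0$ and $0<\kappa\le\nu/20$, and put $K=\lceil M^\kappa\rceil$. There is a constant $C$ such that the following holds for large $M$. Consider at most $2^K$ conditions with weights bounded by $M^A$. Let $M^{-\nu}\le\alpha\le K^{-16}$. Let $I_0$ be a set of conditions and $m\ge1000$ an integer, with $m+|I_0|\log M\le K^{2/3}$.*

*Outside a fraction $M^{-\nu m}$ of $\{0,1\}^M$, every feasible $x$ has a set $I\supseteq I_0$ with $|I|\le C(m+|I_0|\log M)$ such that*
$$\tau_i(I,K^{16}\alpha)\le\max\{M^{-\nu}\tau_i(I_0,\alpha),\ \sigma_i(x)/K\}\quad\text{for all } i.$$

*Proof.* Write $\tau_i=\tau_i(I_0,\alpha)$, and let $u_i$ attain it. The claim is trivial when $\tau_i=0$, so we consider only indices with $\tau_i>0$. The vector $a_i=(v_i-u_i)/\tau_i$ has at most $\alpha M$ entries outside $[-1,1]$. Put
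$$\beta=K^{16}\alpha,\qquad H_0=(A+1)|I_0|\ln M,\qquad R=\lceil4(m+H_0)/\kappa\rceil\le K .$$

A *scale* is a number $\zeta=M^{-\nu}K^t\le1$, with $t$ a nonnegative integer. Call a sequence of indices *$\zeta$-independent* if each of its vectors $a_i$ differs from every linear combination of the preceding ones by more than $\zeta$ in more than $\beta M$ coordinates. Call a feasible $x$ *$\zeta$-bad* if such a sequence of length $R$ exists among the indices with $\sigma_i(x)\le K^2\zeta\tau_i$.

Suppose that $x$ is feasible and not bad at any scale. For each scale, add to $I_0$ a maximal independent sequence among these indices. There are at most $1+1/\kappa$ scales, so the resulting set $I$ has the required size.

For a given $i$, put $\rho=\max\{M^{-\nu},\sigma_i(x)/(K\tau_i)\}$. If $\rho>1$, there is nothing to prove. Otherwise let $\zeta$ be the largest scale with $\zeta\le\rho$. Then $\sigma_i(x)\le K^2\zeta\tau_i$, and maximality gives $\tau_i(I,\beta)\le\zeta\tau_i\le\rho\tau_i$.

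It remains to bound the fraction of $\zeta$-bad points. Put
$$N=\lfloor M^{1/4}\rfloor,\qquad B=K^{12}R\lceil K/\beta\rceil\le\frac{2}{K^2\alpha},\qquad \eta=K^4\zeta/B .$$
Then $N^{-\delta}\le M^{-2\nu}\le\eta\le1$.

A *group* is a list of $B$ independent uniform coordinates. For each group, let $Z$ consist of the linear forms $v_i$, $i\in I_0$, restricted to that list. Draw a $Z$-pair, with move $z$. Each $u_i$ vanishes on $z$, and $H(Z)\le H_0$ because the weights are integers.

*Step 1: one group.* Fix a $\zeta$-independent sequence of length $R$. Let $Q$ be the $R\times B$ matrix of its vectors $a_i$ on the group. Divide the group into $K^{12}$ batches, each consisting of $R$ parts of size $\lceil K/\beta\rceil$.

In each batch, choose one column from each part in turn. After $t-1$ choices, subtract from row $t$ the combination of preceding rows that makes it vanish on the chosen columns. With probability at least $1-e^{-K}$, part $t$ has a column in which the remainder exceeds $\zeta$ in absolute value. Choose that column. If all choices succeed, the batch has an $R\times R$ minor of absolute value at least $\zeta^R$.

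Call the group *successful* if this happens in every batch and all entries of $Q$ lie in $[-1,1]$. The failure probability is at most $K^{13}e^{-K}+BR\alpha<1/2$.

For a successful group, the Cauchy–Binet formula and Minkowski's determinant inequality give $\det(QQ^T)\ge(K^{12}\zeta^2)^R$. All eigenvalues of $QQ^T$ are at most $RB$. If $m'$ of them are at least $K^{11}\zeta^2$, then
$$K^R\le(RB/\zeta^2)^{m'}\le M^{m'},$$
so $m'\ge\kappa R\ge4m+4H_0$.

By Lemma 5, $E[zz^T]\succeq\Pi/4$ for a projection $\Pi$ of corank at most $4H_0$. Hence $Q\,E[zz^T]\,Q^T$ dominates $K^{11}\zeta^2/4$ times a projection of rank $4m$.

Let $f=Qz/B$, replaced by zero if it has an entry outside $[-1,1]$. No replacement occurs for a successful group. Averaging also over the group gives
$$E[ff^T]\succeq\frac{K^{11}\zeta^2}{4B^2}\,\bar\Pi,$$
where $0\preceq\bar\Pi\preceq\mathrm{Id}$ and $\operatorname{tr}\bar\Pi\ge2m$. Such a matrix $\bar\Pi$ has $m$ eigenvalues that are at least $1/R$. So $E[ff^T]$ has $m$ eigenvalues that are at least $2\eta^2$.

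*Step 2: $N$ groups.* Draw $N$ independent groups with their pairs, giving vectors $f_1,\dots,f_N$. By Hoeffding's inequality, a given entry of $\frac1N\sum_gf_gf_g^T$ deviates from its mean by more than $\eta^2/R$ with probability at most $2\exp(-N^{1-6\delta}/2)$.

Take a union bound over the entries and the at most $2^{KR}$ sequences. Except with probability $e^{-\sqrt N}$, for every $\zeta$-independent sequence of length $R$, the matrix with columns $f_g$ has $m$ singular values that are at least $\eta\sqrt N$.

With probability at least $1/2$, the $NB$ drawn coordinates are distinct. In that case apply the cube construction to the groups, and divide condition $i$ by $B\tau_i$. The coefficient of $y_g$ becomes $a_i\cdot z_g/B$.

Suppose that $x(y)$ is $\zeta$-bad. The slacks in its witnessing sequence become at most $K^2\zeta/B\le\eta/(10R)$. Outside the exceptional event above, $y$ is therefore degenerate in the sense of Lemma 8. Given any distinct coordinates, $x(y)$ is uniform. So the fraction of $\zeta$-bad points is at most $2(e^{-\sqrt N}+N^{-\delta m})$. The sum over all scales is at most $M^{-\nu m}$. □

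**Theorem 10.** *Fix $A>0$. Put $\ell=\lceil2A/\nu\rceil$, $\kappa=\nu/(20\ell)$ and $K=\lceil M^\kappa\rceil$. Let $M$ be sufficiently large, and let $L$ be an integer with $1\le L\le M^{\kappa/(2\ell)}$. Consider at most $M^L$ conditions with integer weights bounded by $M^A$.*

*Outside a fraction $M^{-3L}$ of $\{0,1\}^M$, every feasible $x$ has a set $I$ of $O_A\bigl(L(L+\log M)^{\ell-1}\bigr)$ conditions such that*
$$\tau_i(I,1/K)\le(\sigma_i(x)+1)/K\quad\text{for all } i.$$

*Proof.* Apply Lemma 9 in rounds $t=0,\dots,\ell-1$, with $\alpha_t=K^{16t}M^{-\nu}$, starting from the empty set. Let the integer $R_t$ bound the size of the set before round $t$, so that $R_0=0$.

There are at most $M^{2LR_t}$ possible sets before round $t$. With $m=(2LR_t+4L)/\nu$, the lemma applies to all of them at once outside a fraction $M^{-4L}$ of the points. We obtain $R_{t+1}=O(L+R_t(L+\log M))$. This gives the stated size, and shows that $m+R_t\log M=O(M^{\kappa/2})\le K^{2/3}$ in every round.

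The total exceptional fraction is at most $\ell M^{-4L}\le M^{-3L}$. At the end, $\alpha_\ell\le1/K$ and the error of condition $i$ is at most $\max\{M^{A-\ell\nu},\sigma_i(x)/K\}$. Finally, $M^{A-\ell\nu}\le1/K$. □

## 4 Rules for a Single Neuron

Fix $A>0$ and allow $W$-conditions with integer $1\le W\le n^A$. Let $\ell$ and $\kappa$ be the constants of Theorem 10 for the exponent $4A$. In particular, $\ell=1$ when $A=10^{-6}$.

Put $\gamma=\min\{A,\kappa/20\}$, and let $b$ be the largest even integer not exceeding $n^\gamma$. Form $M=\lfloor n/b\rfloor$ disjoint blocks of $b$ variables. For large $n$,
$$M\ge\sqrt n,\qquad bW\le M^{4A},\qquad K=\lceil M^\kappa\rceil\ge b^{10}.$$
In this section $w^{(j)}$ and $v_i^{(j)}$ denote the parts of $w$ and $v_i$ in block $j$.

### 4.1 Properties of Random Weights

For integer weights, put $p(t)=\Pr(w\cdot x=t)$. Call an integer $t$ *central* if $|t-\frac12\sum_iw_i|\le6\cdot2^D\sqrt n$. We first record a standard local limit estimate.

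**Lemma 11.** *Let $w$ be random $D$-bit weights, with $1\le D\le\sqrt n$. With probability $1-o(1)$, we have $p(t)=O(2^{-D}n^{-1/2})$ for all $t$, and $p(t)=\Omega(2^{-D}n^{-1/2})$ for all central $t$.*

*Proof.* With probability $1-o(1)$, $\|w\|^2\ge4^Dn/10$. The Fourier transform of $p$ has modulus $\Phi(u)=\prod_i|\cos(\pi uw_i)|$. For $|u|\le2^{-D-1}$, this is at most $\exp(-\pi^2u^2\|w\|^2/2)$.

For $2^{-D-1}\le|u|\le1/2$, summing a geometric series gives $|Ee^{2\pi\sqrt{-1}\,uw_i}|\le1/\sqrt2$. Hence $E\Phi(u)\le0.93^n$. By Markov's inequality, the integral of $\Phi$ over this range is $e^{-\Omega(n)}$ with probability $1-o(1)$.

Fourier inversion now gives the upper bound. It also gives
$$|p(t+1)-p(t)|\le2\pi\int_{-1/2}^{1/2}|u|\Phi(u)\,du=O(4^{-D}/n).$$
Let $t$ be central and let $0<\epsilon<1$ be a constant. By the Berry–Esseen theorem, for large $n$ the average of $p$ over $[t,t+\epsilon2^D\sqrt n]$ is $\Omega(2^{-D}n^{-1/2})$, with an implied constant independent of $\epsilon$. On this interval $p$ varies by $O(\epsilon2^{-D}n^{-1/2})$. A small $\epsilon$ gives the lower bound. □

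The next lemma says that fixing the weighted sum leaves almost all directions free, and that fixing a few forms with small weights leaves the weighted sum free.

**Lemma 12.** *Let $w$ be random $D$-bit weights, with $24\le D\le b^{1/4}$. There is an absolute integer constant $C_0$ such that both statements below hold with probability $1-o(1)$.*

*(a) At least $0.9M$ blocks are* good*, in the following sense. For the move $z$ of a pair that preserves $w^{(j)}\cdot\xi$, the matrix $E[zz^T]$ has at most $C_0$ eigenvalues below $1/4$.*

*(b) For every block $j$ and every list $V$ of at most $D/(8\log(2W+1))$ vectors in $\{-W,\dots,W\}^b$, the move $z$ of a pair that preserves all forms in $V$ satisfies $\Pr(w^{(j)}\cdot z\le-2^{D/2})\ge1/4$.*

*Proof.* Fix a block and write $w$ for its weights.

(a) Split the block into halves, so that $Z=w\cdot\xi=w'\cdot\xi'+w''\cdot\xi''$. Then $MI(\xi';Z)=H(Z)-H(w''\cdot\xi'')$. The integer variable $Z$ has variance at most $4^Db/4$, so $H(Z)\le\ln(2^D\sqrt b)+O(1)$.

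A signed sum of $r\ge1$ random weights takes any given value with probability at most $2^{1-D}/\sqrt r$. Indeed, the lower $D-1$ bits of one weight make its residue modulo $2^{D-1}$ uniform, and the top bits contribute an independent binomial variable.

Two independent values of $\xi''$ differ in at least $b/8$ places, except with probability $e^{-b/16}$. So the collision probability of $w''\cdot\xi''$ has expectation $O(2^{-D}b^{-1/2})$ over $w$. Entropy is at least minus the natural logarithm of the collision probability. Jensen's inequality therefore gives $E_wH(w''\cdot\xi'')\ge\ln(2^D\sqrt b)-O(1)$.

Thus $E_wMI(\xi';Z)=O(1)$, and likewise for $\xi''$. These two quantities together bound $\sum_pMI(\xi_p;Z)$. By Lemma 5 and Markov's inequality, a block is good with probability at least $0.95$ for a suitable $C_0$. The blocks are independent, which proves (a).

(b) Fix $V$ and put $r=b/2$. A *class* is a set of strings with given values of the forms in $V$. There are at most $(2bW+1)^D\le2^{b/4}$ classes.

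Draw $\xi^0$ uniformly, and then draw $\xi^1,\dots,\xi^r$ independently from its class. Let $\mathcal E$ be the event that the differences $\xi^a-\xi^0$ are linearly independent and all satisfy $|w\cdot(\xi^a-\xi^0)|<2^{D/2}$. Any $r$ independent linear equations in $w$ hold with probability at most $2^{-Dr}$. Hence
$$E_w\Pr(\mathcal E)\le(3\cdot2^{-D/2})^r .$$

Suppose that $w$ satisfies $\Pr(|w\cdot z|<2^{D/2})\ge1/2$. With probability at least $1/3$ over $\xi^0$, at least a quarter of its class has weighted sum at distance less than $2^{D/2}$ from that of $\xi^0$. The class has at least $8\cdot2^r$ members, except with probability $8\cdot2^{-b/4}$.

An affine subspace of dimension less than $r$ contains at most $2^r$ Boolean points. When both events occur, each successive draw is therefore suitable with probability at least $1/8$. So $\Pr(\mathcal E)\ge8^{-r}/4$.

Apply Markov's inequality and a union bound over the at most $2^{Db/8}$ lists, padded with zero vectors. The probability that the supposition holds for some $V$ is at most $4(24\cdot2^{-D/4})^{b/2}=o(1/M)$. Since $z$ and $-z$ have the same distribution, (b) follows. □

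### 4.2 The Coverage of One Rule

**Proposition 13.** *There is $c=c(A)>0$ with the following property. Let $D\le n^c$, and let $L\ge1$ be an integer with*
$$L(L+\log n)^{\ell-1}\log(2W+1)\le cD. \tag{3}$$
*With probability $1-o(1)$ over random $D$-bit weights, the following holds for every central $t$. If a rule set of $W$-conditions has size at most $n^{L/2}$ and rejects all $x$ with $w\cdot x\le t-2^{D/2}$, then it accepts at most half of the inputs with $w\cdot x=t$.*

*Proof.* Let $R\ge1$ be the bound on $|I|$ in Theorem 10. Take $c$ small enough that Theorem 10 and Lemmas 11 and 12 apply, and that $D+RL\log n=o(\sqrt b)$. Fix $w$ satisfying the conclusions of both lemmas.

Let $P$ be one rule of the rule set. It has at most $M^L$ conditions. Delete those that always hold, so that all slacks are less than $nW$. We prove
$$\Pr(P\text{ accepts }x,\ w\cdot x=t)\le n^{-L}p(t)+2^{-b/20}. \tag{4}$$
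Summing (4) over the rules and using Lemma 11 proves the proposition.

*Step 1: few forms near the boundary.* Let $z_j$ be the move of a pair that preserves the weighted sum in block $j$. Call $u\in\mathbb R^b$ *$\eta$-flat* for block $j$ if $\Pr(|u\cdot z_j|>\eta)\le b^{-2}$. Put
$$U_j(I)=\operatorname{span}\{v_a^{(j)}:a\in I\},\qquad \eta_i(x)=(\sigma_i(x)+1)/K .$$
Say that $I$ *explains* an accepted input $x$ if, for each $i$, the set $v_i^{(j)}+U_j(I)$ contains an $\eta_i(x)$-flat vector for all but at most $M/b^2$ blocks $j$.

We claim that the accepted inputs with $w\cdot x=t$ that are explained by no set of size at most $R$ have probability at most
$$M^{-3L}p(t)+e^{-\sqrt n}. \tag{5}$$

Apply the cube construction with these pairs. The value $w\cdot x(y)$ does not depend on $y$. The conditions have integer coefficients $e_{ij}=v_i^{(j)}\cdot z_j$, bounded by $M^{4A}$. Apply Theorem 10 to each cube on which $w\cdot x=t$. Outside an event of probability at most $M^{-3L}p(t)$, an accepted input with $w\cdot x=t$ has a set $I$ with the following property. For each $i$, the system
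$$\Bigl|e_{ij}-\sum_{a\in I}\lambda_ae_{aj}\Bigr|\le\eta_i(x) \tag{6}$$
has a solution $\lambda$ after at most $M/K$ blocks $j$ are removed.

Choose the solution of minimum norm. By the optimality conditions and Carathéodory's theorem, it is also the solution of minimum norm for a set $J$ of at most $R$ blocks.

Now fix $i$, $I$, $J$ and a possible value $\eta$ of $\eta_i(x)$ in advance. There are at most $2^b$ such choices. Condition on the pairs in $J$. They determine $\lambda$, if it exists, and hence the vectors $u_j=v_i^{(j)}-\sum_a\lambda_av_a^{(j)}$.

Suppose that more than $M/b^2$ of these vectors are not $\eta$-flat. The blocks outside $J$ violate (6) independently, and the expected number of violations is at least $M/(2b^4)$. By Chernoff's bound, the probability of at most $M/K$ violations is at most $\exp(-M/(16b^4))$. A union bound proves (5).

*Step 2: moves that leave the boundary.* Put $C_1=3(C_0+1)$. In a good block, among any $C_0+1$ vectors $u_a$ that are $\eta$-flat, one lies within distance $C_1\eta$ of the span of the others.

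To see this, we may assume that they are independent. Their span then contains a unit vector $u=\sum_a\mu_au_a$ with $E(u\cdot z_j)^2\ge1/4$. The event that $|u_a\cdot z_j|>\eta$ for some $a$ contributes at most $(C_0+1)/b\le1/8$ to this expectation. So $\eta\sum_a|\mu_a|\ge1/3$. The vector $u_a$ with the largest $|\mu_a|$ has the claimed property.

Fix $I$ with $|I|\le R$, a good block $j$, and $\eta>0$. Consider all $i$ for which $v_i^{(j)}+U_j(I)$ contains an $\eta$-flat vector, and project their vectors $v_i^{(j)}$ onto $U_j(I)^\perp$. Choose a subset of these projections that maximizes the volume of the parallelepiped it spans, divided by $(2C_1\eta)^r$, where $r$ is its size. The empty set has volume 1.

By maximality, each chosen projection is at distance at least $2C_1\eta$ from the span of the other chosen ones. Hence $r\le C_0$. Also by maximality, every projection under consideration is within $2C_1\eta$ of the span of the chosen ones.

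Do this for $\eta=b^{-1},1,b,b^2,\dots$, up to the first value exceeding $nW$. Let $V_j$ consist of the block parts of the conditions in $I$ and of all chosen conditions. This list does not depend on $x$, and it has at most $R+O_A(1)$ members. By (3), Lemma 12(b) applies to it when $c$ is small.

Call $z\in\{-1,0,1\}^b$ *neutral* for a good block $j$ if it is orthogonal to $V_j$. In any other block, only $z=0$ is neutral.

Suppose that $I$ explains $x$. Round $\eta_i(x)$ up to the nearest of the above values $\eta$. In all but at most $M/b^2$ blocks, every neutral $z$ satisfies $|v_i^{(j)}\cdot z|\le2C_1\eta\sqrt b$. If $\eta=1/b$, this integer is zero. Otherwise $\sigma_i(x)\ge1$ and $\eta\le b(\sigma_i(x)+1)/K$. In both cases,
$$|v_i^{(j)}\cdot z|\le\sigma_i(x)/b. \tag{7}$$

Let $\rho_i$ be the least number such that, outside a set $E_i$ of at most $M/b^2$ blocks, every neutral $z$ satisfies $|v_i^{(j)}\cdot z|\le\rho_i$. Both $\rho_i$ and $E_i$ are chosen from $I$, without reference to $x$. By (7), every input with $w\cdot x=t$ that is explained by $I$ belongs to
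$$X_I=\{x:\ w\cdot x=t,\ \ \sigma_i(x)\ge b\rho_i\text{ for all }i\}.$$

*Step 3: the set $X_I$ is small.* Apply the cube construction again. This time use pairs that preserve $V_j$ in the good blocks, and pairs of equal strings in the other blocks. Write $x=x(y)$, and let $x^j$ be obtained by flipping $y_j$.

Call block $j$ *negative* if $w\cdot x^j\le w\cdot x-2^{D/2}$. By Lemma 12, at least $M/5$ blocks are negative, except with probability $e^{-\Omega(M)}$.

If $x\in X_I$ and $j$ is negative, then $P$ rejects $x^j$. Choose a condition $i_j$ that is violated there. Next draw a uniform set $T$ of $b$ blocks. Call $j\in T$ *forced* if it is negative and $E_{i_j}$ contains no other block of $T$.

Given that a negative block lies in $T$, it is forced with probability at least $1-1/b$. So if $x\in X_I$ and at least $M/5$ blocks are negative, the expected number of forced blocks is at least $b/6$. With probability at least $1/12$, there are then at least $b/12$ of them.

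Consider flipping any subset of the bits $y_T$ that includes a forced block $j$. Flipping $y_j$ makes the slack of $i_j$ negative, and each other flip adds at most $\rho_{i_j}$. The resulting slack is less than $b\rho_{i_j}$, so the resulting input is not in $X_I$.

Condition on $T$ and on everything except $y_T$. If some value of $y_T$ gives an input in $X_I$ with at least $b/12$ forced blocks, then at most a fraction $2^{-b/12}$ of all values give an input in $X_I$. Since $y_T$ is uniform,
$$\Pr(x\in X_I)\le12\cdot2^{-b/12}+e^{-\Omega(M)}.$$
There are at most $2^{\sqrt b}$ sets $I$. Summing over them and adding (5) gives (4). □

### 4.3 Bounds for Rule Sets

The first result matches Proposition 3.

**Theorem 14.** *There is an absolute constant $c>0$ such that the following holds for integers $1\le D,W\le n^c$. With probability $1-o(1)$ over random $D$-bit weights, for every threshold that makes the neuron balanced, every exact rule set of $W$-conditions has size at least*
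$$n^{\,cD/\log(W+1)\,-\,1}.$$
*Hence, when $D/\log(W+1)\ge2/c$, the minimum size is $n^{\Theta(D/\log(W+1))}$. For majority conditions it is $n^{\Theta(D)}$.*

*Proof.* Take $A=10^{-6}$, so that $\ell=1$. Then (3) holds for $L=\lfloor c'D/\log(W+1)\rfloor$, with an absolute $c'>0$. If $L=0$, the bound is trivial for $c\le c'$.

Otherwise put $t=\lceil\theta\rceil$. By Chebyshev's inequality, $t$ is central. An exact rule set accepts all inputs with $w\cdot x=t$ and rejects all inputs with smaller sums. By Proposition 13, its size exceeds $n^{L/2}$. The upper bound is Proposition 3. □

For real weights, we round. Let $2^{D/2}\ge n+1$, and put $\hat w_i=\lfloor2^Dw_i\rfloor$ and $t=\lceil2^D\theta\rceil$. Then $\hat w$ consists of random $D$-bit weights, and
$$\hat w\cdot x\ge t\ \Rightarrow\ w\cdot x\ge\theta,\qquad\quad \hat w\cdot x\le t-2^{D/2}\ \Rightarrow\ w\cdot x<\theta. \tag{8}$$
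If the neuron is balanced, Chebyshev's inequality gives $|\theta-\frac12\sum_iw_i|\le5\sqrt n$. So $t$ is central for $\hat w$.

**Theorem 15.** *For every $A>0$ there is $c>0$ with the following property. With probability $1-o(1)$ over random real weights, for every threshold that makes the neuron balanced, every exact rule set whose conditions have integer weights bounded by $n^A$ has size at least $2^{n^c}$.*

*Proof.* Let $c_0$ be the constant of Proposition 13. Put $D=\lfloor n^{c_0}\rfloor$ and $L=\lfloor n^{c_0/(2\ell)}\rfloor$. The left side of (3) is $O(n^{c_0/2}\log n)$, so (3) holds for large $n$. By (8) and Proposition 13, the size exceeds $n^{L/2}$. □

**Theorem 16.** *There is $c>0$ such that the following holds for $2^{-n^c}\le\varepsilon\le n^{-4}$. With probability $1-o(1)$ over random real weights, for every threshold that makes the neuron balanced, the smallest sound rule set of majority conditions that errs on at most a fraction $\varepsilon$ of the inputs has size $n^{\Theta(\log(1/\varepsilon))}$.*

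*Proof.* For the lower bound, round with $D=\lfloor\log(1/(\varepsilon n))\rfloor$. Apply Proposition 13 with $W=1$, $\ell=1$ and $L=\Theta(D)$. By (8) and Lemma 11, a sound rule set of size at most $n^{L/2}$ errs with probability at least $p(t)/2=\Omega(\varepsilon\sqrt n)>\varepsilon$.

For the upper bound, round with $D=\lceil\log(n/\varepsilon)\rceil$ and apply Proposition 3 to $\hat w\cdot x\ge t$. This rule set is sound by (8). It errs only when $t-n\le\hat w\cdot x<t$. By Lemma 11, this event has probability $O(2^{-D}\sqrt n)\le\varepsilon$. □

Finally, the exponential bound holds for an explicit neuron, which adds $n$ binary numbers.

**Corollary 17.** *Consider the neuron with $n^2$ inputs*
$$\sum_{i=1}^n\sum_{a=0}^{n-1}2^ax_{i,a}\ \ge\ n\,2^{n-2}.$$
*For every $A>0$ there is $c>0$ such that, for large $n$, every exact rule set, decision list or decision tree for it whose conditions have integer weights bounded by $n^A$ has size at least $2^{n^c}$.*

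*Proof.* It suffices to treat rule sets. Choose $D$ and $L$ as in the proof of Theorem 15, for the exponent $A+1$. By Chebyshev's inequality, $t=n2^{D-2}$ is central for random $D$-bit weights with probability at least $1/2$. Fix such weights $w$ that also satisfy Proposition 13.

For $a<D$, replace $x_{i,n-D+a}$ by a variable $x_i$ if bit $a$ of $w_i$ is 1. Replace all other variables by 0. The neuron becomes $w\cdot x\ge t$, and the conditions have weights bounded by $Dn^A\le n^{A+1}$. Proposition 13 gives the bound. □

This neuron is a decision list with one test of unrestricted weight. Polynomial-length linear decision lists with polynomial weights are therefore strictly weaker than those with unrestricted weights. By Corollary 3 of DiCicco et al. (2024), this also separates polynomial-size nearest neighbor representations with Boolean anchors from those with real anchors, when both classes are closed under substitution of variables.

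## 5 Conclusions

We showed that the size of an exact M-of-N rule set for a balanced random neuron is governed by the precision of its weights. Up to a small power of $n$ bits, the minimum size is $n^{\Theta(D)}$ for $D$-bit weights. For real weights the size is exponential in a power of $n$, even with polynomial weights in the conditions. Large output is thus unavoidable for any algorithm that extracts exact rules in this format, already for a typical single neuron.

The lower bound depends on the rules having only two logical levels above the conditions. Every neuron is a disjunction of polynomially many linear equations (Hansen and Podolskii, 2010). Each equation can be checked modulo polynomially many small primes. Each congruence excludes polynomially many values of a form with small weights, and each exclusion is a disjunction of two conditions. So polynomial size and polynomial weights suffice once a rule may contain disjunctions of pairs of conditions.

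Several questions remain. The constants in our exponents are very small, so the results give no useful numerical bound for networks of practical size. The matching bounds of Theorem 14 are proved only for $W\le n^c$, and superpolynomial weights in the conditions are not treated at all. It is natural to expect the size $n^{\Theta(D/\log(W+1))}$ in that range as well. Finally, Theorem 16 requires sound rules and uniform inputs. Its extension to two-sided errors and to dependent inputs is left open.
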